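# A Proximal Method for Identifying Active Manifolds without Regularity or Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hare showed that a proximal subproblem identifies the active manifold of a prox-regular partly smooth set, given convergent iterates, directions converging to a nondegenerate limit, and a sufficiently large proximal parameter. We give a procedure that needs only the iterates, a sufficiently large parameter, and exact projections onto the set. It uses no directions, objective function or convergence rate. It applies to any closed set and any $\mathcal C^2$ manifold that is a "ridge" of the set at the limit point. This condition is weaker than prox-regular partial smoothness and does not imply Clarke regularity. At Baire-generic points of any $\mathcal C^2$ manifold in any closed set, either the condition holds or only a nowhere dense set of points projects onto the nearby part of the manifold.

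**Key words:** Nonconvex Optimization, Active Constraint Identification, Degeneracy, Partly Smooth, Metric Projection

**AMS 2020 Subject Classification:** Primary: 90C26, 65K05. Secondary: 49J52, 49J53

## 1 Introduction

Suppose an algorithm for the problem

$$\min\{f(x) : x\in S\} \tag{1}$$

produces iterates $x_k\to\bar x$, where $S\subseteq\mathbf R^n$ is closed. The structure of $\bar x$, such as its active constraints or its rank, is typically described by a manifold $\mathcal M\subseteq S$ through $\bar x$. The iterates need never lie on $\mathcal M$, and we would like to compute from them points that do.

Building on work of Al-Khayyal and Kyparisis [1], Hare proposed for this purpose the subproblem

$$p_k\in\operatorname{argmin}_p\Big\{\langle d_k,p\rangle+\frac r2|p-x_k|^2 : p\in S\Big\}, \tag{2}$$

where typically $d_k=\nabla f(x_k)$. Its solutions are the projections of $x_k-d_k/r$ onto $S$. The terms in his theorem are recalled in Subsection 1.1.

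**Theorem 1.1** [10, Thm 2.7] *Let $S$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. Let $x_k\to\bar x$ and $d_k\to\bar d$, where $-\bar d\in\operatorname{rint}N_S(\bar x)$. Then, for each sufficiently large $r$, the solutions of (2) lie in $\mathcal M$ for all large $k$.*

The proof shows that $p_k\to\bar x$, so that the normal vectors $-d_k-r(p_k-x_k)\in N_S(p_k)$ converge to $-\bar d$. It then invokes the identification theorem of Hare and Lewis [11]. This argument leaves little room for weaker hypotheses. Drusvyatskiy and Lewis [7] proved that a $\mathcal C^2$ manifold capturing all such sequences, an *identifiable manifold*, exists only under directional forms of prox-regularity and partial smoothness, together with the nondegeneracy condition on $\bar d$.

Several other results bear on the degenerate case. Fadili, Malick and Peyré [9], Qin and Liang [17], and Díaz, Izquierdo Lehmann, Lu and Yang [6] identify an enlarged manifold or a union of manifolds in place of $\mathcal M$. Facchinei, Fischer and Kanzow [8] and Oberlin and Wright [15] recover the exact active set without strict complementarity, using an explicit list of constraints and an error bound. Closest to our setting is a result of Bareilles, Iutzeler and Malick [2, Thm 3.2]. They show that the proximal mapping of a prox-regular partly smooth function finds the manifold, even near noncritical points, for small step sizes that dominate the distance to it. However, they assume a "normal ascent" property, which for the indicator function of a set forces the normal cone to be a subspace.

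In this paper we construct a suitable direction from $S$ itself, by solving subproblems of the form (2) at a decreasing sequence of scales. We assume only that $\mathcal M$ is a *ridge* of $S$ at $\bar x$ (Definition 2.1). Our main result, Theorem 2.11, shows that for each sufficiently large $r$, every sequence $x_k\to\bar x$ and any tolerances $\varepsilon_k>0$, the outputs satisfy

$$p_k\in\mathcal M,\qquad |p_k-\pi(x_k)|\le\max\{r^2\operatorname{dist}(x_k,\mathcal M)^2,\ \varepsilon_k\}$$

for all large $k$. Here $\pi(x_k)$ is the point of $\mathcal M$ nearest to $x_k$. This improves on Theorem 1.1 in three ways.

- The vectors $d_k$ and the nondegeneracy condition disappear, and no error bound replaces them.
- The set need not be prox-regular, partly smooth or regular. Complementarity sets are covered, as are some sets with no identifiable manifold at $\bar x$.
- Up to the chosen tolerance, the output agrees to second order with the projection onto the unknown manifold.

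The price is a logarithmic number of stages, each with $2(n+2)$ exact projections. If only the conclusion $p_k\in\mathcal M$ of Theorem 1.1 is wanted, one subproblem per iteration suffices, apart from finitely many extra projections over the whole run (Corollary 2.13). The threshold for $r$ comes from a compactness argument, and we do not estimate it.

After fixing notation, we define ridges and prove the main theorem in Section 2. Section 3 shows that, at generic points, ridges are the only manifolds on which a projection can land stably. Section 4 gives two examples. One shows that the parameter $r$ cannot be dispensed with, and the other exhibits a ridge that is not identifiable.

### 1.1 Notation and Definitions

Our terminology is that of [18]. We write $\mathrm P_S(z)$ for the set of points of $S$ nearest to $z$, and rint for relative interior. The *regular normal cone* $\hat N_S(\bar x)$ is the closed convex cone of vectors $v$ satisfying $\langle v,y-\bar x\rangle\le o(|y-\bar x|)$ as $y\to\bar x$ in $S$. Limits of regular normals at points tending to $\bar x$ form the cone $N_S(\bar x)$. The set $S$ is *(Clarke) regular* at $\bar x$ if the two cones agree.

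The set $S$ is *prox-regular* at $\bar x$ if $\mathrm P_S$ is single valued near $\bar x$. By [16, Thm 1.3], there is then $\rho>0$ such that

$$\langle v,y-q\rangle\le\rho|v||y-q|^2\quad\text{for all } q,y\in S\text{ near }\bar x\text{ and } v\in N_S(q). \tag{3}$$

Throughout, $S$ is closed and $\mathcal M\subseteq S$ is an embedded $\mathcal C^2$ manifold about a point $\bar x\in\mathcal M$. In particular $\hat N_S(\bar x)\subseteq N_{\mathcal M}(\bar x)$. Following Lewis [13], we call $S$ *partly smooth* at $\bar x$ relative to $\mathcal M$ if it is regular at the points of $\mathcal M$ near $\bar x$, the cone $N_S(\bar x)$ spans $N_{\mathcal M}(\bar x)$, and $N_S$ is continuous at $\bar x$ along $\mathcal M$.

For $q\in\mathcal M$, let $T_q$ and $Q_q=I-T_q$ be the orthogonal projectors onto the tangent and normal spaces of $\mathcal M$ at $q$. We use the following standard facts about $\mathcal C^2$ manifolds (see for example [12]). They hold for some $\kappa>0$ whenever all the points involved are near $\bar x$ and $q,q'\in\mathcal M$.

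**(M1)** The nearest point map $\pi$ onto $\mathcal M$ is single valued and 2-Lipschitz. Moreover $y-\pi(y)\in N_{\mathcal M}(\pi(y))$, and $\pi(q+\nu)=q$ for $\nu\in N_{\mathcal M}(q)$.

**(M2)** $|Q_q(q'-q)|\le\kappa|q'-q|^2$ and $\|Q_q-Q_{q'}\|\le\kappa|q'-q|$.

**(M3)** $\operatorname{dist}(q+\tau,\mathcal M)\le\kappa|\tau|^2$ for $\tau$ tangent to $\mathcal M$ at $q$.

## 2 Identifying Ridges

We keep the spanning condition of partial smoothness. Regularity, continuity of the normal cone and prox-regularity are replaced by a single inequality. It is a one-sided condition of Whitney type, like those of Davis, Drusvyatskiy and Jiang [5], but it involves only the normals at $\bar x$.

**Definition 2.1 (Ridge)** *The manifold $\mathcal M$ is a* ridge *of $S$ at $\bar x$ if*

(i) *$\hat N_S(\bar x)$ spans $N_{\mathcal M}(\bar x)$; and*

(ii) *for each $v\in\hat N_S(\bar x)$ and each $\gamma>0$, all $y\in S$ near $\bar x$ satisfy $\langle v,y-\pi(y)\rangle\le\gamma|y-\pi(y)|$.*

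We first check that this covers the setting of Theorem 1.1, and more.

**Example 2.2 (Prox-regular partly smooth sets)** Let $S$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. Condition (i) is immediate. For (ii), take $v\in\hat N_S(\bar x)$ and $y_k\to\bar x$ in $S$, and put $q_k=\pi(y_k)$. Continuity of the normal cone provides $v_k\in N_S(q_k)$ with $v_k\to v$. By (3),

$$\langle v,y_k-q_k\rangle\le\big(|v-v_k|+\rho|v_k||y_k-q_k|\big)\,|y_k-q_k|$$

for large $k$, and the first factor tends to zero. So $\mathcal M$ is a ridge at $\bar x$. □

**Example 2.3 (Sets that are not regular)** Suppose that $\mathcal M\subseteq S\subseteq S'$ near $\bar x$ and that $\hat N_S(\bar x)=\hat N_{S'}(\bar x)$. If $\mathcal M$ is a ridge of $S'$ at $\bar x$, then by definition it is also a ridge of $S$ there.

For instance, let $S'$ be the cone of $m\times m$ positive semidefinite matrices, and let $S$ consist of those of rank at most $s<m$. Let $\bar X\in S$ have rank less than $s$. The convex set $S'$ is partly smooth at $\bar X$ relative to the manifold $\mathcal M$ of its elements with the same rank as $\bar X$ [13]. The space $N_{\mathcal M}(\bar X)$ consists of the symmetric matrices with range in $\ker\bar X$, and $N_{S'}(\bar X)$ consists of the negative semidefinite ones among them. Since $\bar X+\tau\xi\xi^\top\in S$ for $\xi\in\ker\bar X$ and $\tau\ge0$, we obtain $\hat N_S(\bar X)=N_{S'}(\bar X)$. Hence $\mathcal M$ is a ridge of $S$ at $\bar X$.

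The tangent cone of $S$ at $\bar X$ contains each such $\xi\xi^\top$. It does not contain the orthogonal projector $\Pi$ onto $\ker\bar X$, because $\bar X+\tau\Pi+o(\tau)$ is positive definite for small $\tau>0$. The tangent cone is therefore nonconvex, so $S$ is neither regular nor prox-regular at $\bar X$.

The same principle applies to the complementarity set $S=\{(a,b)\ge0:\langle a,b\rangle=0\}$ at any of its points $(\bar a,\bar b)$. Take for $S'$ the face of the orthant on which $b_i=0$ whenever $\bar a_i>0$, and $a_i=0$ whenever $\bar b_i>0$. Its tangent cone is the convex hull of that of $S$, so the regular normal cones agree. Thus the nonnegative vectors with the same support as $(\bar a,\bar b)$ form a ridge. □

Call a vector $v\in N_{\mathcal M}(\bar x)$ *sharp* at $\bar x$ if, for some $\sigma>0$,

$$\langle v,y-\pi(y)\rangle\le-\sigma|y-\pi(y)|\quad\text{for all } y\in S\text{ near }\bar x. \tag{4}$$

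Linear growth of this kind is a known consequence of identifiability; see [5, Prop 2.2] and [14, Thm 2.6]. Here it takes the place of identifiability.

**Lemma 2.4 (Sharp vectors)** (a) *The sharp vectors form an open subset of $N_{\mathcal M}(\bar x)$ contained in $\hat N_S(\bar x)$.*

(b) *If condition (i) holds, then condition (ii) holds if and only if every vector in $\operatorname{rint}\hat N_S(\bar x)$ is sharp.*

**Proof:** (a) Openness is clear from (4). If $v$ is sharp and $y\in S$ is near $\bar x$, then (M1) and (M2) give

$$\langle v,y-\bar x\rangle\le\langle v,\pi(y)-\bar x\rangle\le4\kappa|v||y-\bar x|^2.$$

(b) Suppose $v\in\operatorname{rint}\hat N_S(\bar x)$ is not sharp. Then there are points $y_k\to\bar x$ in $S\setminus\mathcal M$ with

$$\langle v,e_k\rangle>-\frac1k,\qquad\text{where } e_k:=\frac{y_k-\pi(y_k)}{|y_k-\pi(y_k)|}. \tag{5}$$

Let $e$ be a cluster point of $\{e_k\}$. It is a unit vector in $N_{\mathcal M}(\bar x)$ with $\langle v,e\rangle\ge0$. By (i), $v+\sigma e\in\hat N_S(\bar x)$ for some $\sigma>0$, and this vector violates (ii).

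Conversely, if all of $\operatorname{rint}\hat N_S(\bar x)$ is sharp, then each regular normal lies within $\gamma$ of a sharp vector, for every $\gamma>0$. This gives (ii). □

The next lemma is a counterpart, for possibly nonregular sets, of the step size range in [2, Thm 3.2].

**Lemma 2.5 (Landing on $\mathcal M$)** *Let $\bar v$ be sharp. There is $\delta>0$ such that, if $|x-\bar x|\le\delta$, $|v-\bar v|\le\delta$, $0<t\le\delta$ and $\operatorname{dist}(x,\mathcal M)\le\delta t$, then*

$$\mathrm P_S(x+tv)=\{\pi(x+tv)\}\quad\text{and}\quad|\pi(x+tv)-\pi(x)|\le2t\,|T_{\pi(x)}v|.$$

**Proof:** Put $q=\pi(x)$ and $s=\pi(x+tv)$. By (M1) we have $\pi(x+tQ_qv)=q$, and so $|s-q|\le2t|T_qv|$. By (M2), $|T_qv|\le\delta+2\kappa\delta|\bar v|$. Therefore the vector

$$\nu:=\frac{x+tv-s}{t}=v+\frac{x-q}t+\frac{q-s}t\in N_{\mathcal M}(s)$$

satisfies $|\nu-\bar v|=O(\delta)$. For small $\delta$ this distance is at most the constant $\sigma$ in (4) for $\bar v$.

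Let $y\in\mathrm P_S(x+tv)$. Then $|y-s-t\nu|\le t|\nu|$, so $y$ is near $\bar x$. Expanding this inequality, and then using (4), (M2) and (M1), we find

$$|y-s|^2\le2t\langle\nu,y-\pi(y)\rangle+2t\langle\nu,\pi(y)-s\rangle\le0+8\kappa t|\nu||y-s|^2.$$

For small $\delta$ we have $8\kappa t|\nu|<1$, so $y=s$. □

These lemmas show that, given the spanning condition, ridges are exactly the manifolds that Subproblem (2) identifies from all nondegenerate data.

**Proposition 2.6 (The scope of Subproblem (2))** *Assume condition (i). Then $\mathcal M$ is a ridge at $\bar x$ if and only if the conclusion of Theorem 1.1 holds for all sequences $x_k\to\bar x$ and $d_k\to\bar d$ with $-\bar d\in\operatorname{rint}\hat N_S(\bar x)$.*

**Proof:** If $\mathcal M$ is a ridge, apply Lemma 2.5 with $\bar v=-\bar d$ and $t=1/r$.

If it is not, Lemma 2.4 provides $v\in\operatorname{rint}\hat N_S(\bar x)$ and points $y_k$ as in (5). Put

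$$x_k=\pi(y_k),\qquad\rho_k=|y_k-x_k|,\qquad d_k=-Q_{x_k}v-\big(1/k+\sqrt{\rho_k}\big)e_k.$$

Then $x_k\to\bar x$, $d_k\to-v$ and $d_k\in N_{\mathcal M}(x_k)$. For each large $r$ and all large $k$, (M1) shows that $x_k$ minimizes the objective of (2) over $\mathcal M$. The objective at $y_k$ minus the objective at $x_k$ is less than $-\rho_k^{3/2}+r\rho_k^2/2$, which is eventually negative. So eventually no solution of (2) lies in $\mathcal M$. □

We now show that on every ridge the nondegenerate data are unnecessary. The idea is to reuse the normal vector produced by one subproblem, the vector appearing in Hare's proof, as the direction of the next. Perturbations that sum to zero push the direction into the relative interior of the normal cone.

Let $\mathcal U$ consist of the origin and the $n+1$ vertices of a regular simplex inscribed in the unit sphere. Its elements sum to zero and its convex hull is a neighbourhood of the origin. Write $\operatorname{avg}_u$ for the average over $u\in\mathcal U$, and put $t_j=2^{-j}$.

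**Procedure 2.7** A *sweep* from a point $x\in\mathbf R^n$ starts with $v_0=0$. At stage $j=0,1,\dots$ it computes, for each $u\in\mathcal U$,

$$\begin{aligned}
y_{j,u}&\in\mathrm P_S\big(x+t_j(v_j+u)\big), & w_{j,u}&=v_j+u-(y_{j,u}-x)/t_j,\\
y'_{j,u}&\in\mathrm P_S\big(x+t_jw_{j,u}\big), & w'_{j,u}&=w_{j,u}-(y'_{j,u}-x)/t_j,
\end{aligned}$$

and sets

$$v_{j+1}=\operatorname{avg}_u w'_{j,u},\qquad z_j=y'_{j,0}.$$

Any choice among nearest points is allowed.

Given $x$, a parameter $r\ge1$ and a tolerance $\varepsilon>0$, the procedure runs a sweep from $x$. It returns $p=z_j$ for the first $j$ such that

$$t_j\le1/r\qquad\text{and}\qquad\big(\,|z_j-x|>2t_j/r\ \text{ or }\ t_j^2\le\varepsilon\,\big).$$

Each projection here is an instance of Subproblem (2) with parameter $2^j$. The procedure solves at most $2(n+2)\big(2+\log_2\max\{r,\varepsilon^{-1/2}\}\big)$ of them.

The analysis is a quasi-Fejér argument (see [4]) based on the following estimate for a single projection. Note first that if $y\in\mathrm P_S(x+tw)$ and $w^+=w-(y-x)/t$, then

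$$|w^+|=\operatorname{dist}(x+tw,S)/t\le|w|+\operatorname{dist}(x,\mathcal M)/t. \tag{6}$$

**Lemma 2.8 (One projection)** *Let $c\in\mathbf R^n$ be such that $Q_{\bar x}c$ is sharp. There are $\sigma,K,\delta>0$ with the following property. Suppose that*

$$|x-\bar x|\le\delta,\qquad t>0,\qquad\theta:=\operatorname{dist}(x,\mathcal M)/t\le1,\qquad\beta\ge1+|w|,\qquad t\beta\le\delta.$$

*Let $y\in\mathrm P_S(x+tw)$, $w^+=w-(y-x)/t$ and $Q=Q_{\pi(x)}$. Then*

$$|w^+-Qc|^2+\sigma|Q(w^+-w)|\le|Qw-Qc|^2+K(\beta\theta+t\beta^3).$$

**Proof:** Put $q=\pi(x)$ and $a=(y-x)/t=w-w^+$. Write $x+tw=(q+tT_qw)+(x-q+tQw)$. Since $\mathcal M\subseteq S$, (M3) gives $|w^+|\le|Qw|+\theta+\kappa t\beta^2$. Both $|w^+|$ and $|Qw|$ are at most $\beta$, the former by (6). Hence

$$|w^+|^2-|Qw|^2\le2\beta(\theta+\kappa t\beta^2). \tag{7}$$

Next, $|y-q|\le2|x+tw-q|\le2t\beta$. So $y$ is near $\bar x$, and $|\pi(y)-q|\le4t\beta$. Put $b=(y-\pi(y))/t$. Since $t(a-b)=(\pi(y)-q)+(q-x)$, (M2) gives

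$$|Qa-Qb|\le\theta+16\kappa t\beta^2.$$

Let $\sigma$ be the constant in (4) for $Q_{\bar x}c$, and take $\delta$ so small that $|Qc-Q_{\bar x}c|\le\sigma/2$. Then $2\langle Qc,Qb\rangle=2\langle Qc,b\rangle\le-\sigma|b|\le-\sigma|Qb|$. Replacing $Qb$ by $Qa$ yields

$$2\langle Qc,a\rangle+\sigma|Qa|\le(2|c|+\sigma)(\theta+16\kappa t\beta^2). \tag{8}$$

Finally,

$$|w^+-Qc|^2-|Qw-Qc|^2=|w^+|^2-|Qw|^2+2\langle Qc,a\rangle.$$

As $\beta\ge1$, adding (7) and (8) proves the lemma. □

Call $c\in N_{\mathcal M}(\bar x)$ *deep* if $c+Q_{\bar x}u$ is sharp for every $u\in\mathcal U$. For a ridge, Lemma 2.4 shows that all large multiples of a vector in $\operatorname{rint}\hat N_S(\bar x)$ are deep.

Fix a deep vector $c$, and constants $\sigma,K,\delta$ for which Lemma 2.8 holds for all the vectors $c+u$. Consider a sweep from $x$, and write $Q=Q_{\pi(x)}$, $T=I-Q$ and $\theta_j=\operatorname{dist}(x,\mathcal M)/t_j$. Suppose that

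$$|x-\bar x|\le\delta,\qquad\theta_j\le1,\qquad\beta\ge|v_j|+3,\qquad t_j\beta\le\delta. \tag{9}$$

By (6), the lemma then applies to both projections made for each $u$. With $E=K(\beta\theta_j+t_j\beta^3)$, it gives

$$\begin{aligned}
|w_{j,u}-Q(c+u)|^2+\sigma|Q(w_{j,u}-v_j-u)|&\le|v_j-Qc|^2-|Tv_j|^2+E,\\
|w'_{j,u}-Q(c+u)|^2+\sigma|Q(w'_{j,u}-w_{j,u})|&\le|w_{j,u}-Q(c+u)|^2-|Tw_{j,u}|^2+E.
\end{aligned}$$

Add these and average over $u$. The vectors $w'_{j,u}-Q(c+u)$ have average $v_{j+1}-Qc$, so convexity of $|\cdot|^2$ yields

$$|v_{j+1}-Qc|^2+\Delta_j\le|v_j-Qc|^2+2K(\beta\theta_j+t_j\beta^3), \tag{10}$$

where

$$\Delta_j=|Tv_j|^2+\operatorname{avg}_u\Big(|Tw_{j,u}|^2+\sigma|Q(w_{j,u}-v_j-u)|+\sigma|Q(w'_{j,u}-w_{j,u})|\Big).$$

We use (10) first for an infinite sweep from the limit point itself.

**Lemma 2.9 (Sweeping from $\bar x$)** *Let $\mathcal M$ be a ridge at $\bar x$. In any sweep from $\bar x$, the vectors $v_j$ converge to a sharp vector $\bar v$, and $\bar v+Q_{\bar x}u\in\hat N_S(\bar x)$ for every $u\in\mathcal U$.*

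**Proof:** Here $\theta_j=0$ and $Q=Q_{\bar x}$, and (6) gives $|v_j|\le j$. Fix a deep vector $c$. Conditions (9) hold with $\beta=j+3$ for all large $j$. Since $\sum t_j(j+3)^3<\infty$, inequality (10) shows that $\sum\Delta_j<\infty$.

We have $\sigma|Q(v_{j+1}-v_j)|\le\Delta_j$ and $|Tv_j|^2\le\Delta_j$. So $v_j$ converges to some $\bar v\in N_{\mathcal M}(\bar x)$. Fix $u\in\mathcal U$ and put $\nu=\bar v+Qu$. From $\Delta_j\to0$ we obtain $w_{j,u}\to\nu$ and $Qw'_{j,u}\to\nu$. Since

$$\operatorname{dist}(\bar x+t_jw_{j,u},S)/t_j=|w'_{j,u}|\ge|Qw'_{j,u}|,$$

it follows that

$$\liminf_{j\to\infty}\ \operatorname{dist}(\bar x+t_j\nu,S)/t_j\ge|\nu|. \tag{11}$$

Suppose $\nu\notin\hat N_S(\bar x)$. Then for some $\gamma>0$ there are points $y\in S$, with $\rho=|y-\bar x|>0$ arbitrarily small, such that $\langle\nu,y-\bar x\rangle\ge\gamma\rho$. For such a point choose $j$ with $\rho\le\gamma t_j<2\rho$. Then

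$$|\bar x+t_j\nu-y|^2\le t_j^2|\nu|^2-2\gamma t_j\rho+\rho^2\le t_j^2|\nu|^2-\rho^2\le t_j^2\big(|\nu|^2-\gamma^2/4\big).$$

This occurs for arbitrarily large $j$, contradicting (11).

Thus the convex cone $\hat N_S(\bar x)$ contains $\bar v+Q(\operatorname{conv}\mathcal U)$, which is a neighbourhood of $\bar v$ in $N_{\mathcal M}(\bar x)$. By Lemma 2.4, $\bar v$ is sharp. □

A sweep need not depend continuously on its starting point. Nevertheless, a second use of (10) carries the result over to nearby points.

**Lemma 2.10 (Sweeping from nearby points)** *Let $\mathcal M$ be a ridge at $\bar x$. There is $\delta_0\in(0,1]$ such that, for any sweep from any point $x$ and any stage $j$ with*

$$|x-\bar x|\le\delta_0,\qquad t_j\le\delta_0,\qquad\operatorname{dist}(x,\mathcal M)\le\delta_0t_j,$$

*the following hold:*

(a) *$z_j\in\mathcal M$ and $|z_j-\pi(x)|\le t_j^2$;*

(b) *$\mathrm P_S(x'+t_jv_j)\subseteq\mathcal M$ whenever $|x'-x|\le\delta_0t_j$.*

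**Proof:** Suppose the statement fails for $\delta_0=1/i$, for each $i=1,2,\dots$, at stage $J_i$ of a sweep from $x^i$. We mark the quantities of that sweep with a superscript $i$. Then $x^i\to\bar x$ and $J_i\to\infty$, and

$$\sum_{j<J_i}\theta^i_j\le\theta^i_{J_i}\le1/i.$$

*Step 1: a limiting sweep.* By (6), $|v^i_j|\le3j$ for $j\le J_i$. So for each fixed $j$ the quantities computed at stage $j$ are bounded in $i$. Pass to a diagonal subsequence along which they converge for every $j$. The graph of $\mathrm P_S$ is closed, so the limits form a sweep from $\bar x$. Its directions $v_j$ converge to a vector $\bar v$ as in Lemma 2.9.

*Step 2: $v^i_{J_i}\to\bar v$.* Fix $\gamma\in(0,1)$. Choose $c_0\in\operatorname{rint}\hat N_S(\bar x)$ with $|c_0|<\gamma$, and put $c=\bar v+c_0$. Each vector $c+Q_{\bar x}u$ is the sum of a point of the convex cone $\hat N_S(\bar x)$ and a point of its relative interior. It therefore lies in the relative interior, and so $c$ is deep.

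Let $K,\delta$ be the constants in (9) and (10) for $c$, and put $\beta=|c|+5$ and $Q^i=Q_{\pi(x^i)}$. Choose $j_0$ such that

$$|v_{j_0}-c|<\gamma,\qquad t_{j_0}\beta\le\delta,\qquad4K\beta^3t_{j_0}\le\gamma^2.$$

For all large $i$ we have $J_i>j_0$, $|x^i-\bar x|\le\delta$, $|v^i_{j_0}-Q^ic|<\gamma$ and $2K\beta/i\le\gamma^2$. For such $i$ we claim that

$$|v^i_j-Q^ic|^2\le\gamma^2+2K\sum_{l=j_0}^{j-1}\big(\beta\theta^i_l+t_l\beta^3\big)\le3\gamma^2\qquad(j_0\le j\le J_i).$$

The second inequality follows from the choices just made. The first holds at $j=j_0$. If it holds at some $j<J_i$, then $|v^i_j|\le|c|+2$, so (9) is satisfied and (10) gives it at $j+1$. This proves the claim.

Hence $\limsup_i|v^i_{J_i}-\bar v|\le3\gamma$. The subsequence does not depend on $\gamma$, so $v^i_{J_i}\to\bar v$.

*Step 3: the contradiction.* Write $x,t,v,y,w,z$ for the quantities of the $i$-th sweep at stage $J_i$ with $u=0$, and put $q=\pi(x)$. For large $i$, Lemma 2.5 gives $y=\pi(x+tv)$ and

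$$|y-q|\le2t|T_qv|=o(t),$$

because $T_qv\to T_{\bar x}\bar v=0$. Since also $|x-q|=o(t)$, we have $w\to\bar v$. Moreover $w=(x+tv-y)/t\in N_{\mathcal M}(y)$, so (M2) gives $|T_qw|\le\kappa|y-q||w|=o(t)$. Applying Lemma 2.5 to $w$, we get $z\in\mathcal M$ and $|z-q|\le2t|T_qw|=o(t^2)$. So (a) holds for large $i$.

If $|x'-x|\le t/i$, then $x'+tv=x+t\tilde v$ with $|\tilde v-v|\le1/i$. So Lemma 2.5 also gives (b) for large $i$. This contradicts the choice of the sweeps. □

We can now prove the main result. The stopping rule of Procedure 2.7 ends the sweep before its scale becomes too small for Lemma 2.10.

**Theorem 2.11 (Identifying a ridge)** *Let $S\subseteq\mathbf R^n$ be closed, and let the $\mathcal C^2$ manifold $\mathcal M$ be a ridge of $S$ at $\bar x$. There is $\bar r\ge1$ with the following property. If $r\ge\bar r$, $\varepsilon>0$, $|x-\bar x|\le1/\bar r$ and $\operatorname{dist}(x,\mathcal M)\le r^{-2}$, then every output $p$ of Procedure 2.7 satisfies*

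$$p\in\mathcal M\qquad\text{and}\qquad|p-\pi(x)|\le\max\{r^2\operatorname{dist}(x,\mathcal M)^2,\ \varepsilon\}.$$

*In particular, fix $r\ge\bar r$, let $\{x_k\}$ be any sequence converging to $\bar x$, and let $p_k$ be an output for $(x_k,r,\varepsilon_k)$. Then*

$$p_k\in\mathcal M\quad\text{for all large }k,$$

*and $p_k\to\bar x$ if $\varepsilon_k\to0$.*

**Proof:** Take $\delta_0$ from Lemma 2.10 and put $\bar r=4/\delta_0$. Write $D=\operatorname{dist}(x,\mathcal M)$. We show by induction that

$$D\le4t_j/r \tag{12}$$

at each stage $j$ with $t_j\le1/r$ that the procedure reaches. At the first such stage $t_j>1/(2r)$, so $D\le r^{-2}\le2t_j/r$. Whenever (12) holds at such a stage, Lemma 2.10 applies and gives

$$z_j\in\mathcal M,\qquad|z_j-\pi(x)|\le t_j^2. \tag{13}$$

If the procedure does not stop there, then $D\le|z_j-x|\le2t_j/r=4t_{j+1}/r$. This completes the induction.

So (13) holds at the final stage. At that stage either $t_j^2\le\varepsilon$, or

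$$2t_j/r<|z_j-x|\le D+t_j^2\le D+t_j/r,$$

in which case $t_j^2<r^2D^2$. This proves the estimate, and the statement about sequences follows at once. □

**Example 2.12 (Degenerate composite constraints)** Consider $\min\{f(\xi):G(\xi)\in S\}$, where $G$ is continuous. Let $\xi_k$ converge to a feasible point $\bar\xi$, and suppose $S$ has a ridge $\mathcal M$ at $G(\bar\xi)$. For large $r$, Procedure 2.7 applied to $x_k=G(\xi_k)$ eventually returns points of $\mathcal M$. If $S$ is an orthant or a complementarity set, these points have the same active set as $G(\bar\xi)$. For the matrix sets of Example 2.3 they have the same rank. No multiplier or constraint qualification is involved, and the procedure is the same in every case. □

We finish the section with two corollaries. The first recovers the conclusion of Theorem 1.1 at essentially its original cost.

**Corollary 2.13 (One subproblem per iteration)** *Let $\mathcal M$ be a ridge at $\bar x$, let $x_k\to\bar x$, and fix $r=2^j$. Maintain a base point $b$, initially $x_1$, and reset it to $x_k$ whenever $|x_k-b|>r^{-2}$. Each time $b$ is set, compute $v_j$ by a sweep from $b$. Use the current value of $-v_j$ as $d_k$ in (2). Then only finitely many sweeps are made, and if $r$ is sufficiently large, the solutions of (2) lie in $\mathcal M$ for all large $k$.*

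**Proof:** Since $\{x_k\}$ is Cauchy, there are finitely many resets. The last base point satisfies $|x_k-b|\le t_j^2$ for all large $k$, so $\operatorname{dist}(b,\mathcal M)\le|b-\bar x|\le t_j^2$. If $r\ge1/\delta_0$, Lemma 2.10(b) applies with $x=b$ and $x'=x_k$. □

The second shows what remains possible when no parameter is supplied.

**Corollary 2.14 (No parameter)** *There is a rule that computes $p_k\in S$ from $x_1,\dots,x_k$ by finitely many projections and has the following property. Whenever $x_k\to\bar x$ and $\mathcal M$ is a ridge at $\bar x$, we have $p_k\to\bar x$, and $p_k\in\mathcal M$ for infinitely many $k$.*

**Proof:** Fix a sequence $\{r_k\}$ of positive integers in which every positive integer occurs infinitely often. Let $\tilde p_k$ be an output of Procedure 2.7 for $(x_k,r_k,1/k)$. Let $m_k$ be the number of earlier accepted indices $l$ with $r_l=r_k$. If $|\tilde p_k-x_k|\le1/(r_k+m_k)$, accept $k$ and put $p_k=\tilde p_k$. Otherwise take $p_k\in\mathrm P_S(x_k)$.

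Distinct accepted indices have distinct pairs $(r_k,m_k)$, so $r_k+m_k\to\infty$ along them. Hence $p_k\to\bar x$.

Now fix an integer $r\ge\bar r$. Along the indices with $r_k=r$, Theorem 2.11 shows that $|\tilde p_k-x_k|\to0$ and that eventually $\tilde p_k\in\mathcal M$. Infinitely many of these indices are accepted, since otherwise their acceptance threshold would eventually be a positive constant. □

## 3 Ridges of Arbitrary Closed Sets

We now ask how much is lost by restricting attention to ridges. In this section $\mathcal M\subseteq S$ is an embedded $\mathcal C^2$ manifold about each of its points. Call $\mathcal M$ *hidden* at $\bar x$ if $\bar x$ has a neighbourhood $V$ in $\mathcal M$ such that

$$\{z\in\mathbf R^n:\mathrm P_S(z)\cap V\ne\emptyset\}$$

is nowhere dense. In that case, whatever the data of Subproblem (2), an arbitrarily small change in $d_k$ leaves no solution in $V$.

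**Theorem 3.1 (A generic alternative)** *Let $S$ be any closed set and $\mathcal M\subseteq S$ any $\mathcal C^2$ manifold. For all $\bar x$ outside a meagre subset of $\mathcal M$, condition (ii) of Definition 2.1 holds, and $\mathcal M$ is either a ridge at $\bar x$ or hidden at $\bar x$. It is never both.*

**Proof:** For $v\in\mathbf Q^n$ and positive integers $m,l$, the set

$$F(v,m,l)=\{q\in\mathcal M:\langle v,y-q\rangle\le|y-q|/m\ \text{ for all } y\in S\text{ with }|y-q|<1/l\}$$

is closed in $\mathcal M$. Let $G$ be the set of points of $\mathcal M$ at which a sharp vector exists. It is open in $\mathcal M$, because if $v$ is sharp at $q$, then $Q_{q'}v$ is sharp at every nearby $q'\in\mathcal M$. The relative boundaries of $G$ and of the sets $F(v,m,l)$ are nowhere dense, so their union is meagre. Let $\bar x$ lie outside this union.

Take $v\in\hat N_S(\bar x)$ and $m\ge1$, and choose $v'\in\mathbf Q^n$ with $|v-v'|<1/(2m)$. Then $\bar x\in F(v',m,l)$ for some $l$, so $\bar x$ is interior to this set in $\mathcal M$. For $y\in S$ near $\bar x$ we may therefore take $q=\pi(y)$ in its definition. This gives $\langle v,y-\pi(y)\rangle\le2|y-\pi(y)|/m$, which proves (ii).

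If $\bar x\in G$, then Lemma 2.4(a) gives (i), so $\mathcal M$ is a ridge at $\bar x$. Otherwise $\bar x$ has a compact neighbourhood $V$ in $\mathcal M$ disjoint from $G$. The set

$$B=\{(q,\nu):q\in V,\ q\in\mathrm P_S(q+\nu)\}$$

is a closed subset of the normal bundle of $\mathcal M$, which is a $\mathcal C^1$ manifold of dimension $n$.

Suppose $B$ has an interior point $(q_0,\nu_0)$ in this bundle. For $y\in S\setminus\mathcal M$ near $q_0$, put $q=\pi(y)$ and $e=(y-q)/|y-q|$. For some fixed $\sigma>0$ and all such $y$ near enough to $q_0$, the pair $(q,Q_q\nu_0+2\sigma e)$ lies in $B$. Comparing $q$ with $y$ as candidate nearest points gives

$$\langle Q_q\nu_0+2\sigma e,\,y-q\rangle\le|y-q|^2/2.$$

Thus $\langle\nu_0,e\rangle\le-2\sigma+|y-q|/2$, and $\nu_0$ is sharp at $q_0$. This contradicts $V\cap G=\emptyset$. So $B$ is nowhere dense.

Consider the $\mathcal C^1$ map $\Phi(q,\nu)=q+\nu$ on the normal bundle. Its critical values form a countable union of compact sets, of measure zero by Sard's theorem, and hence a meagre set. Its regular points are covered by countably many open sets on each of which $\Phi$ is a homeomorphism onto an open set. It follows that $\Phi(B)$ is meagre. But $\Phi(B)=\{z:\mathrm P_S(z)\cap V\ne\emptyset\}$ is closed, since $V$ is compact. It is therefore nowhere dense, and $\mathcal M$ is hidden at $\bar x$.

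Finally, suppose $\mathcal M$ is a ridge at $\bar x$. Lemma 2.5, with $x=\bar x$ and $t$ small, gives a ball of points projecting into any prescribed neighbourhood of $\bar x$ in $\mathcal M$. So $\mathcal M$ is not hidden there. □

For semialgebraic sets the exceptional points can be absorbed into manifolds of lower dimension. The facts of semialgebraic geometry used below can be found in [3].

**Corollary 3.2 (Semialgebraic case)** *Every closed semialgebraic set $S$ has a finite partition into semialgebraic $\mathcal C^2$ manifolds, each of which is either a ridge at all of its points or hidden at all of its points. For almost every $z\in\mathbf R^n$, the set $\mathrm P_S(z)$ meets only manifolds of the first kind.*

**Proof:** We show by induction on dimension that every semialgebraic subset of $S$ has such a partition, the empty set being trivial. Any such subset is a finite disjoint union of semialgebraic $\mathcal C^2$ manifolds, so it suffices to treat one such manifold $\mathcal M$.

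The set $R$ of points where $\mathcal M$ is a ridge and the set $H$ of points where it is hidden are defined by first-order formulas, so they are semialgebraic. Both properties are local, so the interiors of $R$ and $H$ in $\mathcal M$ are manifolds of the required kinds. The rest of $\mathcal M$ is contained in the union of $\mathcal M\setminus(R\cup H)$ and the relative boundaries of $R$ and $H$. By Theorem 3.1 and semialgebraicity, each of these sets has dimension less than $\dim\mathcal M$. The induction hypothesis applies to this remainder.

The points $z$ having a nearest point on a given hidden manifold form a meagre semialgebraic set, and such a set has measure zero. □

## 4 Two Examples

For convex sets and nondegenerate data, Subproblem (2) works with every $r>0$ [10, Cor 2.9]. Our first example shows that, once nondegeneracy is dropped, a parameter threshold depending on $\bar x$ is unavoidable even for a half-line. It also shows that "infinitely many $k$" in Corollary 2.14 cannot become "all large $k$".

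**Example 4.1 (A parameter is necessary)** Let $S=[0,\infty)$. Then $\{0\}$ is a ridge at $0$, and $(0,\infty)$ is a ridge at every other point. Take $d_k=0$ throughout, so that every point is critical. For $x_k=1/k$, Subproblem (2) returns $p_k=1/k\ne0$ for every $r$.

Now suppose some deterministic rule assigns $p_k$ to $(x_1,\dots,x_k)$ so that, for every convergent sequence in $S$, the points $p_k$ eventually lie on the ridge through the limit. Build a sequence in blocks. In block $i$, repeat the value $1/i$ until the rule returns a positive number. This must happen, for otherwise the rule would fail on a sequence with limit $1/i$. The resulting sequence converges to $0$, yet $p_k>0$ infinitely often. So no such rule exists. □

Our second example shows that Theorem 2.11 reaches beyond identifiable manifolds. Recall from [7] that a subset of $S$ is identifiable at $\bar x$ for $\bar v\in N_S(\bar x)$ if it eventually contains every sequence $y_k\to\bar x$ in $S$ that admits normals $\nu_k\in N_S(y_k)$ with $\nu_k\to\bar v$.

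**Example 4.2 (A ridge that is not identifiable)** Let

$$S=\mathbf R\times\big(\{0\}\cup\{2^{-i^2}:i\ge1\}\big),\qquad\mathcal M=\mathbf R\times\{0\},\qquad\bar x=(0,0).$$

Then $\hat N_S(\bar x)=\{0\}\times(-\infty,0]$, and $\mathcal M$ is a ridge at $\bar x$. So Theorem 2.11 applies.

On the other hand, every $\bar v\in N_S(\bar x)=\{0\}\times\mathbf R$ is normal to $S$ at each of the points $(0,2^{-i^2})$. Any manifold in $S$ through $\bar x$ is locally connected, so near $\bar x$ it lies in $\mathcal M$ and misses these points. Hence no manifold is identifiable at $\bar x$, for any normal vector.

This set also explains why a sweep carries its direction from one scale to the next. Along the scales $t=2^{-i^2-i}$, the rescaled sets $t^{-1}S$ converge to the line $\mathcal M$. That limit does not reveal on which side of $\mathcal M$ the set lies. □
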